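# Message complexity of event-triggered penalty methods in sensor networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Event triggering is meant to save messages in sensor networks. Wan and Lemmon apply it to the gradient flow of a penalty function whose parameter $w$ sets the accuracy. They prove convergence and measure the savings by simulation. We determine how many messages this flow needs on a fixed network as $w\to0$.

Assume strict complementarity and a curvature condition, and consider halving a gap in the penalty function that is at most a small multiple of $w$. The worst-case number of broadcasts is $\Theta(w^{-1/2})$ under a relative error condition, $\Theta(w^{-1/3})$ if the gap must decrease, and $\Theta(w^{-1/4})$ if it need only stay below a decaying envelope. The lower bounds hold even for schedules computed offline with full information.

For tree branches with equal capacities and logarithmic utilities, we treat the whole run from uncongested starts. Under a regularity condition, which holds almost surely in their default simulation, their algorithm needs $\Omega(1/(w\log(1/w)))$ messages to reach gap $w$. Every schedule allowed by their convergence theorem needs $\Omega(w^{-1/2})$. Adding a delayed rebroadcast, together with user replies, lowers the count to $O(w^{-1/2}\log(1/w))$.

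## 1. INTRODUCTION

Sensor nodes that share relays have to agree on their data rates. This is a network utility maximization problem [2][3], and the messages spent on solving it drain the same batteries that carry the data.

Wan and Lemmon [1] let each node integrate a gradient flow using the last prices it received. A new price is sent only when the old one has become too inaccurate. Their Theorem 5.1 gives thresholds that guarantee convergence, but it does not bound the number of messages. Other work uses more permissive conditions, based on an accumulated error, on the derivative of a Lyapunov function, or on its value [5][6][7]. How much can each condition save, if the broadcast instants are chosen as well as possible?

We answer this question for the flow of [1], on a fixed nondegenerate network, as the penalty parameter $w$ tends to zero. Near the minimizer, the relative error, derivative and value conditions have the exact worst-case exponents $1/2$, $1/3$ and $1/4$. Accumulating the relative error does not improve on $1/2$.

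On the default simulated networks of [1], the published algorithm almost surely comes within logarithmic factors of the cost of periodic sampling. Its thresholds leave room for a quadratic improvement and no more, again up to logarithms. We obtain this improvement by sometimes transmitting before a threshold requires it.

Section 2 states the model, and section 3 reviews the triggering conditions and related work. Section 4 gives matching bounds for general networks. Section 5 treats data gathering trees and presents the modified algorithm. Section 6 applies these results to the simulated networks of [1], and section 7 concludes. All proofs are in the appendix.

## 2. PROBLEM FORMULATION

There are $N$ nodes, each acting as a user and as a link. The data gathering problem of [1], with constant capacities $c>0$, is

$$\text{maximize } U(x)=\sum_i U_i(x_i)\quad\text{subject to } Ax\le c,\quad x>0. \tag{1}$$

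Here $A_{ji}=1$ if node $j$ transmits the data of node $i$, including the case $j=i$, and $A_{ji}=0$ otherwise. As in [1], $A$ has full rank. Let $\mathcal S_j=\{i:A_{ji}=1\}$, and let $\overline L$ and $\overline S$ be the largest column sum and row sum of $A$.

We assume $U_i\in C^4(0,\infty)$, $U_i'>0$, $U_i''<0$ and $U_i(0+)=-\infty$. The main example is $U_i=\alpha_i\log x_i$.

For $w>0$, the penalty function and the link states are

$$L(x)=-U(x)+\frac{\|(Ax-c)^+\|^2}{2w},\qquad \mu(x)=\frac{(Ax-c)^+}{w}.$$

Let $x_w$ minimize $L$, and call $V=L-L(x_w)$ the *gap*. As $w\to0$, $x_w$ and $\mu(x_w)$ converge to the solution $x^*$ of (1) and its multiplier vector $\mu^*$. A point with $V\le w$ has utility at least $U(x^*)-w$ and exceeds the capacities by $O(w)$. So $w$ plays the role of the target accuracy.

Let $\hat\mu_j$ be the value of $\mu_j$ at link $j$'s latest broadcast. Every link broadcasts at time zero, and the rates follow

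$$\dot x=z=\nabla U(x)-A^T\hat\mu. \tag{2}$$

The rates stay positive, so the projection used in [1] is never active.

A *schedule* is any choice of broadcast instants for the individual links. It need not be local or causal. If the instants accumulate, the number of broadcasts counts as infinite. A *hold* is an interval between consecutive broadcasts in the network. During a hold,

$$\dot z=-H(x)z,\qquad H(x)=-\nabla^2U(x), \tag{3}$$

where $H(x)$ is diagonal and positive definite.

## 3. TRIGGERING CONDITIONS

In [1], user $i$ also transmits samples $\hat z_i$ of $z_i$. For a fixed $0<\rho<1$, the convergence theorem there requires

$$z_i^2\ge\rho\hat z_i^2,\qquad |\mu_j-\hat\mu_j|\le\theta_j:=\Big(\frac{\rho}{\overline L^{\,2}\,\overline S}\sum_{i\in\mathcal S_j}\hat z_i^2\Big)^{1/2}. \tag{4}$$

We call a schedule *admissible* if, with suitable user messages, it maintains (4). The *Wan–Lemmon algorithm* [1, Algorithms 5.1 and 5.2] sends a state exactly when its inequality becomes tight or fails. We do not count retransmissions caused by both sides being zero.

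Write $g=\nabla V$ and $e=A^T(\mu-\hat\mu)$. Then $g=e-z$, and so

$$2\dot V=\|e\|^2-\|z\|^2-\|g\|^2. \tag{5}$$

We study three conditions, where $r>0$ is a rate:

- **(R)** Relative error: $\|e\|\le\|z\|$.
- **(D)** Decrease: $\dot V\le-rV$.
- **(P)** Performance envelope: $V(t)\le V(0)\exp(-rt)$.

Since $\|A\|^2\le\overline L\,\overline S$, condition (4) implies (R). Near $x_w$, (R) implies (D) for small $r$, and (D) always implies (P).

Relative error triggers go back to Tabuada [4]. A dynamic trigger in the sense of Girard [5] keeps a nonnegative variable whose derivative is at most $\|z\|^2-\|e\|^2$. If that variable starts below $2V(0)$, then

$$\int_0^t(\|e\|^2-\|z\|^2)\,ds\le2V(0)\quad\text{for all }t. \tag{6}$$

Wang and Lemmon [6] allow the Lyapunov function to increase between events. Conditions (D) and (P) are those enforced by the derivative-based and performance-barrier designs of Ong and Cortés [7].

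The comparisons in [5][7] concern the next event time from a common state, or the minimum time between events. Gleizer, Madnani and Mazo [8] compute strategies for given linear systems and show that early sampling can lengthen the average interval. Meister et al. [9] show that periodic sampling can outperform an event trigger in noisy consensus. We know of no earlier polynomial separation between the best schedules under (R), (D) and (P).

Two ideas used below come from elsewhere. In sampled sliding mode control, a well-chosen input held for time $h$ keeps the state within $O(h^2)$ of the sliding surface [10]. Alternating short damping steps with a long step is the basis of projective integration [11] and of big-step-little-step gradient descent [12]. The latter has only logarithmic dependence on a separation between two scales. Our lower bounds show that this is impossible for (2) under any of the three conditions.

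## 4. MESSAGE COMPLEXITY IN GENERAL NETWORKS

Let $J$ be the set of constraints that are tight at $x^*$, and let $B$ consist of the corresponding rows of $A$. Let $\Pi$ be the orthogonal projection onto $\ker B$, and put $H=H(x^*)$. We call the problem *nondegenerate* if

$$\mu_j^*>0\ \text{ for all }j\in J,\qquad BHv\ne0\ \text{ for some }v\in\ker B. \tag{7}$$

For logarithmic utilities, the second requirement holds whenever two nodes $i,k$ with $\alpha_i\ne\alpha_k$ use the same tight links. They then pay the same total price $q$, so $H_{ii}=q^2/\alpha_i\ne H_{kk}$. We can take $v$ to be the difference of their coordinate vectors.

Call $a\in\ker B$ a *curved direction* if $BH\Pi Ha\ne0$. The map $\Pi H$ is invertible on $\ker B$, so under (7) every direction outside a proper subspace is curved. Put $\kappa=\min_{j\in J}(\mu_j^*)^2/16$.

**THEOREM 4.1.** *Fix a nondegenerate problem and a curved direction $a$. There is $\gamma>0$ such that the following holds for all sufficiently small $w$ and all $0<\epsilon\le\kappa w$. Start at the point of the ray $x_w+\mathbb R_+a$ where $V=\epsilon$. A schedule that reaches $V=\epsilon/2$ uses at least*

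1. *$\gamma w^{-1/2}$ broadcasts, if until then it satisfies (R), or merely (6);*
2. *$\gamma w^{-1/3}$ broadcasts, if until then $V$ is nonincreasing;*
3. *$\gamma w^{-1/4}$ broadcasts, if until then $V\le2\epsilon$.*

The cause is that the users have different curvatures. Whatever prices are held, the trajectory bends away from the tight constraints. The three conditions limit this deviation in three ways: through its mean square, through the total variation of its square, and through its maximum.

All three bounds are attained.

**THEOREM 4.2.** *Fix a nondegenerate problem. There are $r,C>0$ such that, for all sufficiently small $w$, there are three schedules depending only on the problem and on $w$ with the following properties. From every start with $0<V(0)\le\kappa w$, they halve the gap using at most $Cw^{-1/2}$, $Cw^{-1/3}$ and $Cw^{-1/4}$ broadcasts. Until then they satisfy (R), (D) and (P), respectively.*

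## 5. MESSAGE COMPLEXITY IN DATA GATHERING TREES

The starting points in section 4 approach the optimum as $w\to0$. We now consider a fixed start and the exact thresholds (4).

In a data gathering tree, the subtrees below the sink do not interact. We call such a subtree a *branch*. Consider a branch of $n\ge2$ nodes with utilities $\alpha_i\log x_i$ and a common capacity $c$. Node 1, the *head*, carries all $n$ flows. In this section $x$ and $V$ refer to the branch alone. The constants $\overline L\ge2$ and $\overline S\ge n$ may come from the whole tree.

A start is *uncongested* if $x(0)>0$ and $\sum_i x_i(0)<c$. Under every schedule, the rates then follow

$$x_i(t)=\sqrt{x_i(0)^2+2\alpha_it}$$

until their sum reaches $c$, at a point $x^{\rm c}$. Let $\nu$ and $d$ be the mean and standard deviation of the $n$ marginal utilities $q_i=\alpha_i/x_i$, and put

$$\beta(x)=\frac1n\sum_i\frac{q_i^2}{\alpha_i}(q_i-\nu).$$

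An uncongested start is *regular* if $d<\nu$ and $\beta\ne0$ at $x^{\rm c}$.

**THEOREM 5.1.** *Fix such a branch, $\rho\in(0,1)$, and a regular start. There is $\gamma>0$ such that, for all sufficiently small $w$, before reaching $V\le w$,*

1. *every admissible schedule uses at least $\gamma w^{-1/2}$ broadcasts;*
2. *the Wan–Lemmon algorithm uses at least $\gamma/(w\log(1/w))$ broadcasts.*

For comparison, sending all states with period $\sqrt\rho\,w/(\overline L\,\overline S)$ is admissible for small $w$. It reaches $V\le w$ with $O(w^{-1}\log(1/w))$ messages.

The published algorithm is expensive because its price always jumps by a full threshold. The price therefore alternates between values that are too high and too low. Its error shows up as a drift in the load, and after time $w/n$ the link state has drifted almost exactly to the price that would hold the load steady. The following algorithm samples at that moment.

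**ALGORITHM 5.1. Echo Algorithm**

1. **Thresholds:** Keep both triggering rules of the Wan–Lemmon algorithm.
2. **Timer:** Whenever the head's threshold causes a broadcast, set a timer to $w/n$, replacing any running timer.
3. **Echo:** When the timer expires, the head broadcasts its current link state. This broadcast does not set the timer.
4. **Reply:** Each user answers every broadcast of the head with its current $z_i$.

This algorithm is admissible, and the head needs no knowledge of the utilities.

**THEOREM 5.2.** *Fix such a branch, $\rho\in(0,1)$, and any uncongested start. As $w\to0$, the echo algorithm reaches $V\le w$ with $O(w^{-1/2}\log(1/w))$ messages, counting both link and user messages.*

## 6. APPLICATION TO THE SIMULATED NETWORKS

In [1, Section 6.1], each node has 100 J to last 1000 s, and relaying costs 4100 nJ per bit. This allows about 24.4 kbps, which is below every radio capacity used there. All effective capacities are therefore equal.

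The default network has 25 nodes, with weights drawn uniformly from $[0.8,1.2]$ and initial rates drawn uniformly from $[0.25,0.5]$ kbps.

**PROPOSITION 6.1.** *With these weights and initial rates drawn independently, the start is almost surely regular on every branch with at least two nodes.*

Theorems 5.1 and 5.2 thus apply to these branches. They describe the limit $w\to0$, and do not contradict the comparison with dual decomposition measured in [1] at $w=0.01$.

## 7. CONCLUSION

For the sampled penalty flow (2) on a fixed nondegenerate network, the choice of convergence condition determines the worst-case message exponent near the minimizer. No choice of instants removes the resulting power of $1/w$. On equal-capacity branches with regular starts, the echo algorithm is within a logarithmic factor of the best admissible schedule.

Our constants depend on the network. The bounds do not cover other user dynamics, such as dual decomposition. It remains open whether a local rule as simple as the echo attains the exponent $1/2$ when several congested links share users.

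## 8. APPENDIX

The positive constants $C$ and $\gamma$ may change from line to line. They may depend on the data fixed in each theorem, but not on $w$, $\epsilon$ or the schedule. Terms $o(1)$ tend to zero with $w$.

### 8.1 Local form of the gap

Let $0<\epsilon\le\kappa w$, $\sigma=\sqrt\epsilon$, $\xi=x-x_w$, $u=B\xi$ and $\mu^w=\mu(x_w)$. Define

$$f(\xi)=U(x_w)+\nabla U(x_w)^T\xi-U(x_w+\xi).$$

Since $\nabla U(x_w)=A^T\mu^w$, direct expansion gives

$$V=f(\xi)+\frac w2\|\mu-\mu^w\|^2+(\mu^w)^T(c-Ax)^+.$$

Suppose $V\le2\epsilon$. Then $\xi=O(\sigma)$ and $\|\mu-\mu^w\|\le2\sqrt\kappa$. For small $w$, exactly the links in $J$ have positive states. Hence

$$V=f(\xi)+\frac{\|u\|^2}{2w},\qquad g=\nabla f(\xi)+\frac{B^Tu}{w},\qquad u=O(\sigma\sqrt w). \tag{8}$$

Here $\nabla^2f=H+o(1)$. With $m$ the least eigenvalue of $H$, strong convexity gives $\|g\|^2\ge mV$.

Along a trajectory that has stayed in $\{V\le2\epsilon\}$, the held prices are supported on $J$. Therefore

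$$\Pi z=-\Pi\nabla f(\xi)=O(\sigma). \tag{9}$$

Put $\varphi=f(\Pi\xi)$. Since $B$ has full row rank, $\xi-\Pi\xi=O(\|u\|)$. Thus

$$V=\varphi+\frac{\|u\|^2}{2w}+O(\sigma^2\sqrt w),\qquad \dot\varphi=O(\sigma^2). \tag{10}$$

### 8.2 Proof of Theorem 4.1

In all three cases $V\le2\epsilon$ until the gap is halved. In case 1 this follows from (5) and (6), which give

$$V(t)+\frac12\int_0^t\|g\|^2\,ds\le2\epsilon. \tag{11}$$

Scale $a$ so that $a^THa=2$, and put $v=-\Pi Ha$. By (8) and (9),

$$\xi(t)=\sigma(a+O(t)+o(1)),\qquad \Pi z(t)=\sigma(v+O(t)+o(1)).$$

Thus $V\ge f(\xi)>\epsilon/2$ on $[0,\tau]$ for a small constant $\tau$. We intersect all holds with this interval.

**Long holds bend.** Let $I$ be a hold of length $h\ge\Lambda\sqrt w$, where $\Lambda$ is a large constant. Put $M=\sup_I\|\dot u\|$. Since $\dot u=Bz$, equations (9) and (3) give $\|z\|,\|\ddot u\|\le C(\sigma+M)$. Comparing $\dot u$ with its mean over $I$ yields

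$$M\le \frac{C\sigma\sqrt w}{h}+Ch(\sigma+M).$$

For small $\tau$, it follows that $M\le C\sigma\delta$, where $\delta=\Lambda^{-1}+\tau+o(1)$. Consequently,

$$z=\sigma(v+O(\delta)),\qquad \ddot u=-\sigma(BHv+O(\delta)).$$

Differentiating (3) twice shows that $u^{(3)}$ and $u^{(4)}$ are $O(\sigma)$. Therefore

$$\frac{d^4}{dt^4}\|u\|^2=6\|\ddot u\|^2+8\dot u^Tu^{(3)}+2u^Tu^{(4)}=\sigma^2\big(6\|BHv\|^2+O(\delta)\big).$$

Since $a$ is curved, we can fix $\Lambda$ and $\tau$ so that this is at least $\gamma\sigma^2$.

Every fourth difference of $\|u\|^2$ with step $k$ inside $I$ is then at least $\gamma\sigma^2k^4$. Taking $k=h/4$ bounds the oscillation from below. Taking $k=h/5$ and integrating over starting points in the first fifth of $I$ bounds the integral. We obtain

$$\max_I\|u\|^2-\min_I\|u\|^2\ge\gamma\sigma^2h^4,\qquad \int_I\|u\|^2\,dt\ge\gamma\sigma^2h^5. \tag{12}$$

**Case 1.** By (8), $\|u\|\le Cw(\|g\|+\sigma)$. Hence (11) gives $\int_0^\tau\|u\|^2\,dt\le C\sigma^2w^2$. For $R\ge\Lambda$, the holds with $h\ge R\sqrt w$ therefore satisfy $\sum h^5\le Cw^2$. Their total length is at most $C/R^4$. For a large constant $R$, shorter holds cover at least half of $[0,\tau]$, so there are at least $\tau/(2R\sqrt w)$ of them.

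**Case 2.** Since $V$ is monotone, (10) shows that $V-\varphi$ has total variation $O(\sigma^2)$ on $[0,\tau]$. On a hold with $h\ge w^{1/3}$, its oscillation is at least

$$\gamma\sigma^2h^4/w-C\sigma^2\sqrt w\ge\tfrac12\gamma\sigma^2h^4/w.$$

These holds thus satisfy $\sum h^4\le Cw$. Those with $h\ge Rw^{1/3}$ have total length at most $C/R^3$. For a large constant $R$, at least $\tau/(2Rw^{1/3})$ shorter holds are needed.

**Case 3.** Equations (8) and (12) force every hold to have length $O(w^{1/4})$. □

### 8.3 Proof of Theorem 4.2

Put $\epsilon=V(0)$ and let all links broadcast together. We follow the trajectory while $\epsilon/2<V<2\epsilon$. The estimates will give $V\le\epsilon$, so it can leave this range only by halving the gap. Within the range,

$$\gamma\sigma\le\|g\|\le C\sigma/\sqrt w.$$

Let $G=B^TB$. If a hold starts with gradient $g_0$, then after elapsed time $s$,

$$z=-g_0+O(s\|g_0\|),\qquad e=-\frac swGg_0+O(s^2\|g_0\|/w). \tag{13}$$

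**Bursts.** Let $\lambda_1>\dots>\lambda_p$ be the distinct positive eigenvalues of $G$, and put $\delta=w^{1/3}$. A *burst* has stages $k=1,\dots,p$. Stage $k$ consists of three holds of length $(1-\delta)w/\lambda_k$. By (13), each such hold replaces $g_0$ by

$$\big(I-(1-\delta)G/\lambda_k\big)g_0+O(\sigma\sqrt w).$$

Since $\delta^3=w$, stage $k$ reduces the component in the eigenspace of $\lambda_k$ to $O(\sigma\sqrt w)$. The finitely many later holds multiply that component by bounded factors and add errors of the same order.

During stage $k$, all components with larger eigenvalues are therefore $O(\sigma\sqrt w)$. On each of its holds,

$$\|e\|\le(1-\delta)\|g_0\|+C\sigma\sqrt w\le\|z\|,$$

because $\delta\|g_0\|\ge\gamma\sigma w^{1/3}$. So a burst satisfies (R), and hence $\dot V\le-mV/2$. At its end $Bg=O(\sigma\sqrt w)$. By (8), we then also have $u=O(\sigma w)$ and $g=O(\sigma)$.

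**Long holds.** Each schedule alternates a burst with one long hold, starting with a burst. During a long hold of length $o(1)$, equation (13) gives $\|z\|\ge\gamma\sigma$ and $\|Bz\|\le C\sigma(\sqrt w+s)$. Since $e=B^T\int_0^sBz/w$,

$$\|e\|\le\frac{C\sigma s(\sqrt w+s)}{w},\qquad \dot V=-\|z\|^2+e^Tz\le-\gamma\sigma^2+C\sigma^2\Big(s+\frac{s^3}{w}\Big). \tag{14}$$

Let $\eta>0$ be a small constant. Long holds of length $\eta\sqrt w$ satisfy (R). Long holds of length $\eta w^{1/3}$ satisfy (D) for some $r\in(0,m/4]$, which can be kept fixed if $\eta$ is reduced. Both schedules halve the gap by time $T=(\log2)/r$. This proves the first two bounds.

**The third schedule.** A long hold starting at time $t$ now has length

$$h=\eta\max\{w^{1/3},(wt)^{1/4}\}.$$

Bursts, and long holds starting before $w^{1/3}$, satisfy (D) and so preserve (P). Consider a long hold starting at $t\in[w^{1/3},T]$, and note that $h\le t$.

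By (8), (9) and strong convexity of $f$ on $\ker B$,

$$\dot\varphi=-\big(\Pi\nabla f(\Pi\xi)\big)^T\Pi\nabla f(\xi)\le-m\varphi+C\sigma^2\sqrt w.$$

Together with (10) and the bound on $u$ after a burst, this gives $V(t)\le\epsilon(\exp(-mt)+C\sqrt w)$. Integrating (14), we find that throughout the hold

$$V\le\epsilon\big(\exp(-mt)+C\sqrt w+C\eta^4t\big).$$

On $[0,T]$ we have $\exp(-mt/2)-\exp(-mt)\ge\gamma t$, and here $\sqrt w=o(t)$. For small $\eta$ and $w$, therefore,

$$V\le\epsilon\exp(-mt/2)\le\epsilon\exp(-r(t+h)).$$

So (P) holds, and the gap is halved by time $T$. Only $O(1)$ long holds start before $w^{1/3}$. Each later one increases $t^{3/4}$ by at least $\gamma w^{1/4}$, so there are $O(w^{-1/4})$ in total. □

### 8.4 Admissible schedules on a branch

Put $y=\sum_i x_i-c$. By (5), $L$ is nonincreasing, and its initial value does not depend on $w$. Thus $x(t)$ and $x_w$ lie in a fixed compact convex subset of the positive orthant, and $y\le C\sqrt w$. Every node other than the head has load at most $c+y-x_1<c$. Only the head has a nonzero link state, so we drop its subscript.

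Define $b=\nu-\hat\mu$ and $Z=\|z\|/\sqrt n$. Using (4), $\overline L\ge2$ and $\overline S\ge n$, we have

$$\mu=y^+/w,\qquad \dot y=nb,\qquad Z^2=d^2+b^2,\qquad \theta\le Z/2. \tag{15}$$

During a hold, each $|z_i|$ decays at a bounded exponential rate, and

$$\dot b=-\beta(x)-\frac{\operatorname{tr}H(x)}{n}\,b. \tag{16}$$

Strong convexity gives $\|g\|^2\ge\gamma V$, and $V(0)=O(1)$. By (5), the gap reaches $w$ within time $O(\log(1/w))$. Until then,

$$\gamma\sqrt w\le Z\le C/\sqrt w, \tag{17}$$

since $\|g\|\le2\|z\|$ and $\hat\mu\le C/\sqrt w$.

### 8.5 Proof of Theorem 5.1

Move the time origin to the instant when $x=x^{\rm c}$. Choose a neighborhood of $x^{\rm c}$ on which $d<\nu$ and $\beta$ has a fixed sign with $|\beta|\ge\gamma$. Since $\beta(x^*)=0$, we have $V\ge\gamma$ there.

In this neighborhood, $y\le0$ implies $b>0$. Otherwise (15) would give

$$\nu+|b|=\hat\mu\le\theta\le(d+|b|)/2,$$

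which is impossible. Hence $y$ stays nonnegative and $\dot\mu=nb/w$.

The point $\bar x=x-(y/n)\mathbf 1$ has bounded velocity $q-\nu\mathbf 1$, and $x-\bar x=O(\sqrt w)$. So the trajectory stays in the neighborhood on $[0,\tau]$, for a constant $\tau\le1$. It suffices to count broadcasts in this window, and we may assume there are finitely many.

**Bounded prices.** By (16), $\dot b$ has the same sign at every zero of $b$. So $b$ has at most one zero in each hold. Also, $|b|$ grows at a bounded rate during holds.

A broadcast changes $b$ by $-(n/w)\int b$, with the integral taken over the preceding hold within the window. This change has size at most $(d+|b|)/2$. If $|b|$ exceeds a large constant, then $b$ had no zero in that hold, and the broadcast reduces $|b|$. It follows that $b$ is bounded on the window. Hence $\theta$ and $\mu$ are bounded, and $y=O(w)$.

**A tracking inequality.** Put $\bar\nu(t)=\nu(\bar x(t))$. Then

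$$\dot{\bar\nu}=-\beta+O(w),\qquad \bar\nu-\hat\mu=b+O(w).$$

Let $I\subset[0,\tau]$ be an open interval meeting $K_I$ holds, and put $\theta_I=\sup_I\theta$. On each of these pieces, $\mu$ changes direction at most once and stays within $\theta_I$ of $\hat\mu$. Thus $\int|b|\le4w\theta_I/n$ on each piece.

On the other hand, $|\dot{\bar\nu}|\ge\gamma$, so a piece of length $h$ contributes at least $\gamma h^2$ to $\int|\bar\nu-\hat\mu|$. Summing and using Cauchy–Schwarz gives

$$\frac{\gamma|I|^2}{K_I}\le\int_I|\bar\nu-\hat\mu|\,dt\le Cw(\theta_IK_I+|I|). \tag{18}$$

Taking $I=(0,\tau)$ proves part 1.

**The published algorithm.** We may assume that the window contains at most $1/w$ broadcasts. Each user message multiplies $|\hat z_i|$ by at most $\sqrt\rho$. So only $O(\log(1/w))$ user messages replace a value with $|\hat z_i|\ge w^3$. They divide the window into $M=O(\log(1/w))$ open intervals.

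On each such interval $I$, we have $\theta=\theta_I+O(w^3)$. Every broadcast inside $I$ therefore changes $\hat\mu$ by $\pm\theta_I+O(w^3)$. Hence $\hat\mu$ stays within $O(w^2)$ of a fixed translate of $\theta_I\mathbb Z$. We claim that

$$K_I\ge\gamma|I|^2/w. \tag{19}$$

Suppose first that $\theta_I|I|\ge C_1w$, where $C_1$ is a large constant. Since $\gamma\le|\dot{\bar\nu}|\le C$, the integral over $I$ of the distance from $\bar\nu$ to that lattice is at least $\gamma|I|\min\{\theta_I,|I|\}$. Both $\theta_I$ and $|I|$ are bounded, so

$$\int_I|\bar\nu-\hat\mu|\,dt\ge\gamma\theta_I|I|^2-Cw^2|I|.$$

For large $C_1$, the upper bound in (18) now gives (19).

If instead $\theta_I|I|<C_1w$, then (18) gives

$$\gamma|I|^2/K_I\le C\big(w^2K_I/|I|+w|I|\big).$$

Thus $K_I\ge\gamma|I|^{3/2}/w$ or $K_I\ge\gamma|I|/w$. Either implies (19).

Summing (19) over the $M$ intervals, the number of broadcasts is at least $\gamma\tau^2/(Mw)-M$. This proves part 2. □

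### 8.6 Proof of Theorem 5.2

We count messages until $V$ first reaches $w$. Users reply to every broadcast, and $|z_i|$ does not increase during holds. Hence $|\hat z_i|\ge|z_i|$, and

$$\gamma Z\le\theta\le Z/2.$$

Holds do not increase $Z$, and a broadcast multiplies it by at most $3/2$.

After the initial hold, divide the run into *cycles*. A cycle consists of a threshold broadcast, any number of *early* threshold broadcasts that interrupt the timer, an echo, and the hold that follows the echo. Call a cycle *long* if this last hold lasts at least $\eta\sqrt w$, where $\eta$ is a small constant, and *short* otherwise. Call it *good* if $y\ge0$ at its last threshold broadcast, and *bad* otherwise.

**Early broadcasts reduce $Z$.** Over a hold of length $\ell w/n$, with $0\le\ell\le1$,

$$\Delta y/w=\ell b+O(\ell wZ), \tag{20}$$

where $b$ and $Z$ are taken at its start. The positive part is monotone and 1-Lipschitz, so $\Delta\mu=\ell'b+O(wZ)$ for some $\ell'\in[0,1]$.

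An early broadcast requires $|\Delta\mu|\ge\gamma Z$. It replaces $b$ by $(1-\ell')b+O(wZ)$, while $d$ has changed by $O(wZ)$. Since $(1-\ell')^2b^2\le b^2-(\ell'b)^2$, it multiplies $Z$ by at most $1-\gamma$.

**Short good cycles reduce $Z$.** If $y\ge0$ at a broadcast, then (20) gives

$$y/w=(1-\ell)\hat\mu+\ell\nu+O(\ell wZ)\ge0, \tag{21}$$

because $\nu\ge\gamma$ and $wZ=O(\sqrt w)$. Taking $\ell=1$, the echo of a good cycle leaves $b=O(wZ^-)$, where $Z^-$ is the value just before the echo.

Suppose $Z\ge Z^-/8$ just after the echo. Then $b=O(wZ)$, and after a further time $s$,

$$|\mu-\hat\mu|\le CZ(s+s^2/w).$$

For small $\eta$, this stays below $\theta$ up to $s=\eta\sqrt w$, so the cycle is long. In a short good cycle, therefore, the opening broadcast and the echo together multiply $Z$ by at most $3/16$.

**A short bad cycle is followed by a good cycle.** In a bad cycle, the last threshold broadcast announces zero. By (20), the echo announces $\hat\mu\le\nu+O(w)$, so $Z=O(1)$. If the following hold is shorter than $\eta\sqrt w$, it ends with $y\ge0$:

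- If $\hat\mu=0$, the positive threshold can be reached only with $\mu>0$.
- If $0<\hat\mu\le\nu/2$, then $b>0$ throughout the hold.
- If $\hat\mu>\nu/2$, then $y/w\ge\hat\mu-C(s+s^2/w)>0$ for small $\eta$.

By (21), $y$ then stays nonnegative through all early broadcasts of the next cycle. That cycle is good.

**Counting.** The run lasts $O(\log(1/w))$, so it has $O(w^{-1/2}\log(1/w))$ long cycles. Group each short bad cycle with its successor, and let every other cycle form its own group.

Apart from early broadcasts, a group containing a long cycle raises $\log Z$ by at most a constant. The same holds for a final incomplete group. Every other group multiplies $Z$ by at most $(9/4)(3/16)<1/2$. Each early broadcast lowers $\log Z$ by at least a constant.

Initially $Z=O(1)$, and $Z\ge\gamma\sqrt w$ by (17). Hence there are $O(w^{-1/2}\log(1/w))$ groups and early broadcasts. This bound applies to every finite initial part of the run, so broadcasts cannot accumulate before the target is reached.

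Each broadcast causes $n$ replies. Any other user message requires $|z_i|$ to decay by the factor $\sqrt\rho$ within a hold, which takes time at least $\gamma$. There are only $O(\log(1/w))$ such messages. □

### 8.7 Proof of Proposition 6.1

The initial load is at most 12.5 kbps, so the start is uncongested. Until congestion,

$$q_i^{-2}=x_i(0)^2/\alpha_i^2+2t/\alpha_i.$$

The given ranges imply $\max q_i\le3\min q_i$. Hence either $d=0$, or

$$d\le(\max q_i-\min q_i)/2\le\min q_i<\nu.$$

The quantity $\beta(x^{\rm c})$ is real analytic in $(\alpha,x(0))$ on the connected set of positive weights and uncongested starts. If all weights equal $\alpha$ and the initial rates are not all equal, then

$$\beta(x^{\rm c})=\frac1{n\alpha}\sum_i(q_i+\nu)(q_i-\nu)^2>0.$$

So this function is not identically zero, and its zero set has measure zero. □
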